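# Multi-Group Guarantees Reveal Clusterable Subpopulations: A Threshold at $T^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Haghtalab and Zhao showed that a forecaster can be calibrated on every component of an unknown mixture, with error $\tilde O(\sqrt T)$, without first learning the components. Does this avoid the work of clustering, or only hide it? We show that the answer changes at error $T^{3/4}$. Suppose a forecaster's error on one particular population is polynomially below $T^{3/4}$. If the clusters are smooth, internally connected and nearly disjoint, then black-box queries and unlabeled samples recover the cluster averages of any bounded statistic in polynomial time. In particular, on every family of separated, polynomially conditioned Gaussian mixtures, efficient per-cluster calibration at such rates is equivalent to efficient clustering. For Gaussian mixtures with no separation, the queries still recover the score function of the population. The exponent for cluster recovery is sharp: there are nearly disjoint, strongly log-concave clusters and a forecaster with error $\tilde O(T^{3/4})$ that does not reveal them to polynomially many queries.

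## 1 Introduction

The subpopulations that a predictor ought to serve are often not recorded in its data. Dai, Haghtalab and Zhao [DHZ24] model them as the hidden components of a mixture and ask for calibration on each one. Clustering first and predicting second gives them error of order $T^{2/3}$ over $T$ rounds, under a separation assumption. Calibrating against a cover of all candidate clusterings gives $\tilde O(T^{1/2})$ with no separation. They conclude that serving subpopulations can be easier than finding them.

How much easier can it be? Their comparison is statistical, and their cover can be exponentially large. In high dimensions the obstacle to clustering is often computational, and it persists when the clusters are essentially disjoint [DKS17, BRST21]. One would like to know whether per-cluster guarantees can bypass this obstacle too. For smooth, connected clusters that differ in some known statistic, we show that they cannot, at either of the rates above.

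### 1.1 Defining what a forecaster knows via extraction

We say that a forecaster reveals the clusters if an efficient procedure, the *extractor*, can recover them from unlabeled samples by running the forecaster on inputs of its choice.

The forecaster is promised to work on a single feature distribution $f$. It may know $f$ exactly, test its inputs, and refuse to cooperate if they look wrong. Because the promise is this weak, an extraction theorem applies to every family of populations and to algorithms tailored to that family.

The extractor therefore faces a tension. It has no group labels, and no data augmentation that preserves $f$. It has to alter the features to pose an informative prediction problem, yet it cannot alter them enough to be noticed.

### 1.2 Our approach

Move each feature vector by a symmetric random step of size $\tau$, and let its label depend on the step. The labels then carry information of order $\tau$ about the population. The feature distribution moves by only $\tau^2$, because the first-order terms cancel. With $T$ examples, no test detects the change while $\tau\ll T^{-1/4}$. The total signal $T\tau$ can thus be nearly $T^{3/4}$, and a forecaster with smaller error has to respond to it.

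**1) Extracting the clusters.** We use these responses to solve a total-variation denoising problem whose solution is nearly constant on each cluster (Theorem 4.1). No parametric model is needed. Efficient calibration and efficient clustering are then equivalent, family by family (Corollary 4.5).

**2) Extraction without separation.** Overlapping components need not be learnable from polynomially many samples. For Gaussian and other smooth exponential-family mixtures, the forecaster nevertheless reveals $\nabla\log f$ (Theorem 4.2).

**3) A matching barrier.** We build populations that carry a random watermark, which detects average displacements much larger than $T^{-1/4}$. This gives a forecaster with error $\tilde O(T^{3/4})$ that hides the clusters (Theorem 5.1). The two bounds match up to logarithms, both in $T$ and in the size of the visible difference between the clusters (Corollary 5.2).

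### 1.3 Related work

**Multicalibration.** Its connection to agnostic learning goes back to [HKRR18]. Casacuberta et al. obtain agnostic learning from calibrated multiaccuracy [CGKR25] and from a multiaccuracy oracle [CGK+26]. The thresholding step in Lemma 3.2 is an online form of the first of these arguments. Those reductions start with labeled examples of the target, while ours has none.

**Learning from self-generated labels.** Co-training [BM98] turns a noise-tolerant learner and a weak predictor into an accurate classifier, given two conditionally independent views. Self-training and contrastive learning recover classes that form sparse cuts under augmentations [WSCM21, HWGM21]. Predicting added noise to learn a score is due to Vincent [Vin11]; see also [CG18]. We use these ideas, along with total-variation denoising [ROF92] and inexact Frank–Wolfe steps [Jag13]. Our noise budget resembles the square-root law of steganography [KPKF08], and our lower bound uses quiet planting [AC08]. To our knowledge, extraction from a guarantee on a single distribution is new, as is the threshold at which it becomes possible.

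**Learning mixtures.** Efficient algorithms are known for particular families [LL22, DK24], and hardness results for others [DKS17, BRST21, Son24]. Under our hypotheses, any hardness result for clustering or score estimation transfers to per-cluster calibration on the same family.

## 2 Preliminaries

**Populations.** A population is a density $f=\sum_{g\in[k]}w_gf_g$ on $\mathbb R^d$. A draw $(g,x)$ has $g\sim w$ and $x\sim f_g$, and only $x$ is observed. Write
$$\pi_g=\frac{w_gf_g}{f},\qquad \mathcal H_f=\Big\{\sum_g c_g\pi_g:\ c\in[-1,1]^k\Big\},\qquad \beta=\mathbb E\big[1-\max_g\pi_g(x)\big].$$
Thus $\pi_g$ is the posterior and $\beta$ is the Bayes error. The *clustering error* of $\hat g:\mathbb R^d\to[k]$ is $\Pr[\hat g(x)\ne g]$, minimized over relabelings.

**Online prediction.** A forecaster with horizon $T\ge2$ measurably maps a random seed and a transcript $(x_1,y_1,\dots,y_{t-1},x_t)$ to $\hat y_t\in[0,1]$. Fix an integer $\lambda\ge1$. Write $\hat y\in v$ if $v$ is the point of $\{0,1/\lambda,\dots,1\}$ nearest to $\hat y$, with ties broken upward. The likelihood calibration error of [DHZ24] is
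$$\mathbf{LCE}=\max_{g,v}\Big|\sum_{t=1}^T\pi_g(x_t)\,\mathbf 1[\hat y_t\in v]\,(\hat y_t-y_t)\Big|.$$
Their discriminant error $\mathbf{DCE}$ replaces $\pi_g$ by the indicator that $g$ has the largest posterior. The two differ by at most $\sum_t(1-\max_g\pi_g(x_t))$, which has mean $\beta T$.

**Definition 2.1.** A forecaster is *$B$-calibrated on $f$* if, for every measurable $\eta:\mathbb R^d\to[0,1]$, it has $\mathbf{LCE}\le B$ with probability at least $2/3$ on i.i.d. examples $x_t\sim f$, $y_t\sim\mathrm{Ber}(\eta(x_t))$.

**Extractors.** An extractor may draw samples from $f$, draw seeds, and query the forecaster on any seed and transcript. Its output function may also query the forecaster. It knows the numerical parameters in our statements, but not $f$. We count arithmetic operations, random draws and queries at unit cost.

### 2.1 Smooth, connected subpopulations

**Definition 2.2.** A population is *$L$-smooth* if every $f_g$ is positive and $C^2$, with $\|\nabla^2\log f_g\|\le L$. It is *$D$-connected* if
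$$\mathbb E_{f_g}|u-\mathbb E_{f_g}u|\le D\,\mathbb E_{f_g}\|\nabla u\|$$
for every $g$ and every bounded $C^1$ function $u$. Its condition number and overlap are
$$\kappa=\max\{1,D\sqrt L\},\qquad \alpha=D\,\mathbb E\sum_g\|\nabla\pi_g(x)\|.$$

A Gaussian component has $L=\|\Sigma^{-1}\|$ and $D=\sqrt{\pi\|\Sigma\|/2}$ (Fact A.2). The overlap compares the boundary between clusters with the bottlenecks inside them. It always satisfies $\alpha\le2\kappa\sqrt{d\beta}$ (Appendix B).

### 2.2 Additional notation

The letters $C,c,c_0$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. We use $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, which is jointly convex, is subadditive over products, and satisfies $\mathrm{TV}\le H$. Our upper bounds depend on the forecaster through
$$\nu=\frac{k\lambda B+\sqrt T}{T^{3/4}}\ \ge\ T^{-1/4}.$$

## 3 A first attempt: Manufacturing labels

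The simplest extractor would choose a function $\eta$, label genuine samples with it, and inspect the forecasts. But the forecast $\eta(x)$ is calibrated on every cluster, and it tells the extractor nothing. We need labels whose conditional mean the extractor does not already know. Adding noise to the features, and letting the label depend on that noise, produces such labels.

Call a distribution $f'$ *quiet* if $H^2(f,f')\le1/(144T)$. The following lemma, proved in Appendix B, says how much noise we can afford.

**Lemma 3.1.** Let $f$ be $L$-smooth. Let $U$ be independent of $x\sim f$ and have the same law as $-U$. If $L^2\,\mathbb E\|U\|^4\le c/T$, then the law of $x+U$ is quiet.

On quiet features, the forecaster competes with every function in $\mathcal H_f$.

**Lemma 3.2.** Suppose a forecaster is $B$-calibrated on $f$, and we can sample pairs $(x',Y)$ with $x'$ quiet and $|Y|\le1$. With $\mathrm{poly}(T)$ samples and queries, we can find $\sigma:\mathbb R^d\to[-1,1]$ such that
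$$\mathbb E[\sigma(x')Y]\ge\mathbb E[h(x')Y]-C\nu T^{-1/4}\qquad\text{for every }h\in\mathcal H_f.$$
The expectation includes the randomness of $\sigma$. Evaluating $\sigma$ takes $T$ queries.

*Proof.* Let $b(x)=\mathbb E[Y\mid x'=x]\in[-1,1]$, and choose a boundary $v_0\in[1/4,3/4]$ between two buckets. Run the forecaster on $T$ examples with features $x'$ and labels drawn from $\mathrm{Ber}(v_0+Y/4)$. Let $s_t(x)=1$ if, after the first $t-1$ examples, its forecast at $x$ falls in a bucket above $v_0$. Let $s_t(x)=-1$ otherwise. Set $\sigma=\frac1T\sum_ts_t$, and fix $h\in\mathcal H_f$.

First consider an ideal run, with $x_t\sim f$ and $y_t\sim\mathrm{Ber}(v_0+b(x_t)/4)$. Within each bucket, $s_t(x_t)-h(x_t)$ is a fixed combination of the $\pi_g(x_t)$ with coefficients in $[-2,2]$. Also $(s_t-h)(x_t)(\hat y_t-v_0)\ge0$. So $\mathbf{LCE}\le B$ implies
$$\sum_t(s_t-h)(x_t)(y_t-v_0)\ \ge\ \sum_t(s_t-h)(x_t)(y_t-\hat y_t)\ \ge\ -2k(\lambda+1)B.$$
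The $t$-th term on the left is at most $2$ in absolute value. Given the past, its mean is $\frac14\mathbb E_f[(s_t-h)b]$. By Chebyshev's inequality, the sum is within $7\sqrt T$ of the sum of these means with probability at least $11/12$. Hence, with probability at least $7/12$,
$$\mathbb E_f[(\sigma-h)b]\ge-C\nu T^{-1/4}.\tag{1}$$

The real and ideal runs have the same conditional label law. Their total variation distance is therefore at most $\sqrt T\,H(f,f')\le1/12$, where $f'$ is the law of $x'$. So (1) holds in the real run with probability at least $1/2$. Replacing $f$ by $f'$ in (1) costs $O(T^{-1/2})$.

Repeat $\lceil\log_2T\rceil$ times, and keep the candidate with the best correlation on $T^2$ fresh pairs. All runs fail with probability at most $1/T$. Validation loses $O(\log T/T)$ in expectation. ∎

## 4 Extraction below $T^{3/4}$: A variational approach

Our main theorem takes any statistic and returns, for each individual, its average over that individual's hidden cluster.

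**Theorem 4.1.** Let $f$ be $L$-smooth and $D$-connected, and let a forecaster be $B$-calibrated on $f$. Suppose we are given $\phi:\mathbb R^d\to[-1,1]$ and $\gamma\in(0,1]$ such that $m_g=\mathbb E_{f_g}\phi$ satisfies $|m_g|\le\gamma$ for all $g$. An extractor running in time $\mathrm{poly}(T,d)$ outputs $\hat\phi$ with
$$\mathbb E\big(\hat\phi(x)-m_g\big)^2\le\gamma\left(2\alpha+C\kappa d\,\frac{k\lambda B+\sqrt T}{T^{3/4}}\right).$$
The expectation is over the extractor and a fresh draw $(g,x)$.

The choice $\gamma=1$ is always allowed. The second theorem places no restriction on overlap, connectivity or mixing weights.

**Theorem 4.2.** Let $f$ be $L$-smooth, and let a forecaster be $B$-calibrated on $f$, with $\nu\le1$. Suppose every $\partial_i\log f_g$ is a combination of known functions $\psi_1,\dots,\psi_m$ with unknown coefficients in $[-1,1]$. Let $M\ge\sqrt L$ satisfy $\mathbb E_f\psi_j^4\le M^4$ for all $j$. An extractor running in time $\mathrm{poly}(T,d,m)$ outputs $\hat s$ with
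$$\mathbb E\|\hat s(x)-\nabla\log f(x)\|^2\le Cdm^2M^2\nu^{2/3}.$$

In an exponential family, the $\psi_j$ are rescaled derivatives of the sufficient statistics and of the log base density. For Gaussians with $\|\mu_g\|,\|\Sigma_g\|,\|\Sigma_g^{-1}\|\le K$, take $\psi=K^2(1,x)$ and $M=CK^3$. If the covariance is a known common $\Sigma$, the score determines the posterior mean $\sum_g\pi_g(x)\mu_g=x+\Sigma\nabla\log f(x)$. See [KLV24] for how such a score estimate can be used to sample from a mixture.

Section 4.1 turns the forecaster into an optimizer. Sections 4.2 and 4.3 prove the theorems, and Section 4.4 derives the equivalence with clustering.

### 4.1 A forecaster as a tool for convex optimization

**Lemma 4.3.** Let $J$ be a functional of tuples $h=(h_1,\dots,h_m)$ of functions $\mathbb R^d\to[-1,1]$. Suppose that, given $h$, we can sample $(x',Y_1,\dots,Y_m)$ with $x'$ quiet and $|Y_j|\le G$, such that
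$$0\le J(h+\theta(h'-h))-J(h)-\theta\sum_j\mathbb E[(h'_j-h_j)(x')Y_j]\le\theta^2S\tag{2}$$
for all tuples $h'$ and all $\theta\in[0,1]$. Then $mT$ applications of Lemma 3.2 produce $\hat h$ with
$$\mathbb EJ(\hat h)\le J(h^*)+CmG\nu T^{-1/4}+4S/T\qquad\text{for every }h^*\in\mathcal H_f^m.$$

*Proof.* Start from $h^0=0$. Given $h^i$, apply Lemma 3.2 to each $(x',Y_j/G)$ to obtain a tuple $\sigma^i$. Set $h^{i+1}=h^i+\theta_i(\sigma^i-h^i)$, where $\theta_i=2/(i+2)$.

Let $\epsilon_i=\mathbb EJ(h^i)-J(h^*)-CmG\nu T^{-1/4}$. Apply the upper bound in (2), then Lemma 3.2, and then the lower bound in (2) with $h'=h^*$ and $\theta=1$. This gives
$$\epsilon_{i+1}\le(1-\theta_i)\epsilon_i+\theta_i^2S.$$
By induction, $\epsilon_i\le4S/(i+2)$ for $i\ge1$. Return $h^T$. Each iterate is an average of stored hypotheses, so evaluating it takes at most $mT^2$ queries. ∎

### 4.2 Recovering cluster averages

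The forecaster's outputs may be very irregular. The posteriors are smooth on average, as the next lemma shows. Its proof is in Appendix B.

**Lemma 4.4.** If $f$ is $L$-smooth, $h\in\mathcal H_f$ and $u\in\mathbb R^d$, then
$$\mathbb E|h(x+u)-h(x)|\le4\sqrt L\|u\|,\qquad \mathbb E|h(x+u)-h(x)-u\cdot\nabla h(x)|\le6L\|u\|^2.$$

*Proof of Theorem 4.1.* Let $\xi$ have density $2^{-d}e^{-\|\xi\|_1}$. Then $\mathbb E\|\xi\|^2=2d$ and $\mathbb E\|\xi\|^4\le24d^2$. Set
$$\tau=\frac{c_0T^{-1/4}}{\sqrt{Ld}},\qquad \zeta=\frac{\sqrt d}{\tau\sqrt T}.$$
For small $c_0$, Lemma 3.1 shows that $x+\tau\xi$ is quiet. Note that $D\zeta\le C\kappa d\nu$.

For measurable $h:\mathbb R^d\to[-1,1]$, let $\tilde h(x)=\mathbb E_\xi h(x+\tau\xi)$. Differentiating the kernel shows that $\tilde h$ is $C^1$, with
$$\nabla\tilde h(x)=\tau^{-1}\mathbb E_\xi[\operatorname{sgn}(\xi)\,h(x+\tau\xi)],$$
where signs are taken coordinatewise. Draw independent copies $\xi_1,\dots,\xi_T$, and put
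$$z_l=x+\tau\xi_l,\qquad \Gamma_h=\frac1{T\tau}\sum_{l=1}^T\operatorname{sgn}(\xi_l)\,h(z_l).$$
Then $\mathbb E[\Gamma_h\mid x]=\nabla\tilde h(x)$ and $\mathbb E\|\Gamma_h-\nabla\tilde h(x)\|^2\le\zeta^2$. We minimize
$$J(h)=\mathbb E\big(\gamma h(z_1)-\phi(x)\big)^2+2\gamma D\,\mathbb E\sqrt{\|\Gamma_h\|^2+\zeta^2}.$$
Let $V=\mathbb E(\phi(x)-m_g)^2$.

**Step 1: A small objective gives an accurate estimate.** Put $u=\gamma\tilde h$. By Jensen's inequality,
$$J(h)\ge\mathbb E(u-\phi)^2+2D\,\mathbb E\|\nabla u\|.$$
Expanding the square gives
$$\mathbb E(u-\phi)^2=\mathbb E(u-m_g)^2+V-2\sum_gw_g\operatorname{Cov}_{f_g}(u,\phi).$$
Since $|\phi|\le1$, connectivity bounds the $g$-th covariance by $D\,\mathbb E_{f_g}\|\nabla u\|$. Therefore
$$J(h)\ge V+\mathbb E(\gamma\tilde h(x)-m_g)^2.\tag{3}$$

**Step 2: The posteriors have a small objective.** Take $h^*=\sum_g(m_g/\gamma)\pi_g\in\mathcal H_f$. Since $\gamma h^*(x)=\mathbb E[m_g\mid x]$, Jensen's inequality gives $\mathbb E(\gamma h^*(x)-\phi(x))^2\le V$. By Lemma 4.4, replacing $h^*(x)$ with $h^*(z_1)$ adds at most $16\gamma\tau\sqrt{2Ld}\le C\gamma\nu$.

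We have $\mathbb E\operatorname{sgn}(\xi)=0$ and $\mathbb E[\operatorname{sgn}(\xi)\xi^\top]=I$, so
$$\nabla\tilde h^*(x)-\nabla h^*(x)=\tau^{-1}\mathbb E_\xi\Big[\operatorname{sgn}(\xi)\big(h^*(x+\tau\xi)-h^*(x)-\tau\xi\cdot\nabla h^*(x)\big)\Big].$$
By Lemma 4.4, this has expected norm at most $12L\tau d^{3/2}\le12\zeta$. Hence
$$\mathbb E\sqrt{\|\Gamma_{h^*}\|^2+\zeta^2}\le\mathbb E\|\nabla h^*\|+14\zeta.$$
Since $D\,\mathbb E\|\nabla h^*\|\le\alpha$, we obtain
$$J(h^*)\le V+\gamma(2\alpha+C\kappa d\nu).\tag{4}$$

**Step 3: The gradient is a quiet labeling problem.** The functional $J$ is convex. The $\xi_l$ are exchangeable, so its derivative at $h$ in a direction $u$ is $\mathbb E[u(z_1)Y]$, where
$$Y=2\gamma\big(\gamma h(z_1)-\phi(x)\big)+\frac{2\gamma D}{\tau}\cdot\frac{\Gamma_h\cdot\operatorname{sgn}(\xi_1)}{\sqrt{\|\Gamma_h\|^2+\zeta^2}}.$$
We can generate $(z_1,Y)$ from one unlabeled sample, and
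$$|Y|\le G:=\gamma(4+2D\sqrt d/\tau)\le C\gamma\kappa dT^{1/4}.$$
The Hessian of $\Gamma\mapsto\sqrt{\|\Gamma\|^2+\zeta^2}$ has norm at most $1/\zeta$, and $\|\Gamma_{h'}-\Gamma_h\|^2\le4d/\tau^2=4T\zeta^2$. So (2) holds with $S=4\gamma+4\gamma DT\zeta$.

Lemma 4.3 now gives $\mathbb EJ(\hat h)\le J(h^*)+C\gamma\kappa d\nu$. Draw fresh $\xi'_1,\dots,\xi'_T$ and output
$$\hat\phi(x)=\frac\gamma T\sum_l\hat h(x+\tau\xi'_l).$$
This is an unbiased estimate of the smoothed function in (3), with variance at most $\gamma^2/T$. Combining (3) and (4) proves the theorem. ∎

### 4.3 Recovering the score without separation

*Proof of Theorem 4.2.* Fix a coordinate $i$ and write $s=\partial_i\log f=\sum_g\pi_g\,\partial_i\log f_g$. By assumption, $s=\sum_j\psi_jh_j^*$ for some $h^*_j\in\mathcal H_f$.

Let $\bar\psi_j$ be $\psi_j$ clipped to $[-R,R]$, and put $v_h=\sum_j\bar\psi_jh_j$. Then
$$|v_h|\le mR,\qquad \mathbb E(v_{h^*}-s)^2\le m^2M^4/R^2.$$
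Let $b$ be a uniform sign, $\tau=c_0T^{-1/4}/\sqrt L$, and $x'=x+b\tau e_i$. By Lemma 3.1, $x'$ is quiet. Define
$$J(h)=\mathbb E\big[v_h(x')^2+2b\,v_h(x')/\tau\big].$$
Writing $f^\pm=f(\cdot\pm\tau e_i)$, we have
$$J(h)=\int v_h^2\,\frac{f^++f^-}2-2\int v_h\,\frac{f^+-f^-}{2\tau}.$$
Lemma B.1(ii), averaged over components, gives $\|f^\pm-f\mp\tau\partial_if\|_1\le L\tau^2$. Since $\partial_if=sf$,
$$\big|J(h)-\mathbb E(v_h-s)^2+\mathbb Es^2\big|\le m^2R^2L\tau^2+2mRL\tau.$$

Condition (2) holds with
$$Y_j=2\bar\psi_j(x')\big(v_h(x')+b/\tau\big),\qquad G=2R(mR+1/\tau),\qquad S=4m^2R^2.$$
Lemma 4.3 and the bounds $T^{-1/4}\le\nu\le1$ give
$$\mathbb E(v_{\hat h}-s)^2\le C\big(m^2M^4/R^2+m^2R^2\nu^2+mRM\nu\big).$$
Take $R=M\nu^{-1/3}$ and sum over the coordinates. ∎

### 4.4 Equivalence with clustering

Call a sequence of families $\mathcal F_n$ *clusterable* if it has the following properties:

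- Its members are $L$-smooth and $D$-connected, with $d,k,L,D\le\mathrm{poly}(n)$ and $\beta\le n^{-\omega(1)}$.
- There are $m\le\mathrm{poly}(n)$ known, efficiently computable statistics with values in $[-1,1]$ such that the mean vectors of any two components are at distance at least $\Delta\ge1/\mathrm{poly}(n)$.

This includes every family of Gaussian mixtures with $d,k,\|\mu_g\|,\|\Sigma_g\|,\|\Sigma_g^{-1}\|\le\mathrm{poly}(n)$ and pairwise total variation distances at least $1-n^{-\omega(1)}$. Indeed, by Pinsker's inequality and the formula for Gaussian KL divergence, two such components differ by $1/\mathrm{poly}(n)$ in a first or second moment. Monomials of degree at most two, clipped at a polynomial level and rescaled, then serve as the statistics.

**Corollary 4.5.** Let $\mathcal F_n$ be clusterable and $\lambda\le\mathrm{poly}(n)$. Allow forecasters to draw extra unlabeled samples, and require their guarantees to hold with probability $3/4$ for every $f\in\mathcal F_n$, every $\eta$ and all large $n$. The following are equivalent.

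- (a) For every inverse polynomial $\varepsilon$, a polynomial-time algorithm clusters $\mathcal F_n$ with expected error at most $\varepsilon$.
- (b) For every polynomial $T$, a polynomial-time forecaster has $\mathbf{LCE}$ and $\mathbf{DCE}$ of order $\sqrt{T\log(2k\lambda)}$.
- (c) There are constants $a,\delta>0$ such that, for every polynomial $T$, a polynomial-time forecaster has $\mathbf{LCE}$ or $\mathbf{DCE}$ at most $n^aT^{3/4-\delta}$.

*Proof.* Since $\beta T=o(1)$, the two errors differ by at most $1$ with probability $1-o(1)$.

Assume (a). Cluster with error $1/(20T)$ and apply Fact A.1 to the estimated clusters. With probability at least $0.95-o(1)$, all $T$ points receive their Bayes labels. This gives (b), which implies (c).

Assume (c), and treat the extra samples as part of the seed. Take $T$ to be a large enough polynomial. Theorem 4.1 then estimates the vector of cluster means with expected squared error at most any desired inverse polynomial $\epsilon_0$. Call a point good if its estimate has error less than $\Delta/4$. Two good points share a component exactly when their estimates are less than $\Delta/2$ apart.

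Draw $N$ anchor points, and discard each one whose estimate is less than $\Delta/2$ from an earlier one. Assign a new point to the nearest of the first $k$ remaining anchors, comparing estimates. This is correct if all $N+1$ points are good and the new point's component appears among the anchors. The expected error is thus at most $16(N+1)\epsilon_0/\Delta^2+k/N$. Choosing $N$ and then $\epsilon_0$ gives (a). ∎

## 5 A matching barrier: Forecasters that hide the clusters

The exponent $3/4$ came from one way of hiding noise. We now show that no extractor can improve on it, even for components whose curvature is almost that of a standard Gaussian.

**Theorem 5.1.** There is $c>0$ such that the following holds for all large $n$, all $\gamma\in[0,1]$ and all $T,Q,\lambda\le e^{cn}$. Let $d=n^4$ and $\phi(x)=\operatorname{sgn}(e_1\cdot x)$. There is a random pair, consisting of a population $f=w_+f_++w_-f_-$ on $\mathbb R^d$ and a forecaster $A$, with two properties.

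1. With probability at least $1-e^{-cn}$:
   - $\|\nabla^2\log f_\pm+I\|\le C\sqrt{\log n/n}$ everywhere;
   - $\beta\le e^{-cn}$;
   - $\mathbb E_{f_\pm}\phi$ is within $e^{-cn}$ of $\pm(2\Phi(\gamma)-1)$;
   - $A$ is $B$-calibrated on $f$, with $B=C(\sqrt{nT}+\gamma n^{3/2}T^{3/4})$.
2. Every extractor that uses at most $Q$ samples and queries, and whose classifier uses at most $Q$ queries per point, has expected clustering error at least $\Phi(-\gamma)-e^{-cn}$. Its running time is unrestricted.

The classifier $\phi$ already has error about $\Phi(-\gamma)$, so access to $A$ gives a negligible advantage. The case $\gamma=0$ shows that some distinguishing statistic is needed for black-box extraction even at error $\tilde O(\sqrt T)$.

**Corollary 5.2.** Fix $\lambda$, let $T\to\infty$, and let $T^{-1/4}\log^9T\le\gamma\le1$. Consider two-component populations in dimension $d=\lceil\log^2T\rceil^4$ with
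$$\tfrac12I\preceq-\nabla^2\log f_\pm\preceq2I,\qquad\beta\le1/T,\qquad\pm\mathbb E_{f_\pm}\phi\in[\gamma/2,\gamma].$$
If $B\le\gamma T^{3/4}/\log^9T$, one polynomial-time extractor achieves expected clustering error $o(1)$ for every such population and every forecaster that is $B$-calibrated on it. If $B\ge C\gamma T^{3/4}\log^3T$, no extractor with polynomially many samples and queries guarantees expected error below $0.15$.

*Proof.* By Fact A.2, we may take $\kappa\le3$. The classifier $\operatorname{sgn}\hat\phi$ from Theorem 4.1 has expected error at most $4(2\alpha+Cd\nu)/\gamma=o(1)$. For the second claim, apply Theorem 5.1 with $n=\lceil\log^2T\rceil$. Here $2\Phi(\gamma)-1\in[0.68\gamma,0.8\gamma]$ and $\Phi(-1)>0.158$. ∎

In the rest of this section, *negligible* means at most $(nTQ\lambda)^Ce^{-n/C}$. We choose $c$ so small that every negligible quantity that appears is at most $e^{-3cn}$.

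### 5.1 Watermarked populations

Let $\bar f_\pm$ be the density of $N(\pm\gamma e_1,I)$, and let $\bar f$ be their equal mixture. Its posterior $\bar\pi_+(x)=(1+e^{-2\gamma e_1\cdot x})^{-1}$ is $(\gamma/2)$-Lipschitz.

Set $\omega=n^{-3/2}$. For independent standard Gaussian vectors $G_\pm\in\mathbb R^{2^d}$, define
$$\Psi(x)=\bigotimes_{j=1}^d\big(\cos(\omega e_j\cdot x),\ \sin(\omega e_j\cdot x)\big),\qquad R_\pm(x)=\sqrt n\,\langle G_\pm,\Psi(x)\rangle.$$
Each field has covariance $n\rho(x-x')$, where $\rho(u)=\prod_j\cos(\omega e_j\cdot u)$. The population is defined by
$$w_gf_g(x)\propto\bar f_g(x)\,e^{R_g(x)},$$
with a single normalizing constant for both components.

Call a sequence *typical* if its points lie in the cube $[-n/20,n/20]^d$ and are pairwise at distance at least $\sqrt d$. Gaussian and chi-squared tail bounds show that two draws from $\bar f$ are typical except with probability $e^{-\Omega(n^2)}$. If $u$ is a difference of two points of the cube, then
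$$\max\{0,\,1-\omega^2\|u\|^2/2\}\le\rho(u)\le e^{-\omega^2\|u\|^2/2}.\tag{5}$$
In particular, distinct points of a typical sequence have correlation at most $e^{-n/2}$.

The next two lemmas are proved in Appendix C.

**Lemma 5.3.** For $N\le T+Q+2$, the joint law of $R_\pm$ and $N$ draws $(g_i,x_i)$ from $f$ is within negligible total variation distance of the following *planted law*. Draw the $(g_i,x_i)$ from $\bar f$, draw independent copies $R^0_\pm$ of the fields, and set
$$R_g=R_g^0+n\sum_{i:\,g_i=g}\rho(\cdot-x_i).$$

**Lemma 5.4.** The first three conclusions in Theorem 5.1(1) hold except with negligible probability.

The watermark is $W=R_++R_-$. Under the planted law, $W=W^0+n\sum_i\rho(\cdot-x_i)$, where $W^0=R^0_++R^0_-$. For any fixed typical sequence $z_1,\dots,z_t$ with $t\le T$, the Gaussian variable $\sum_sW^0(z_s)$ has variance at most $4nT$. Therefore
$$\Pr\Big[\Big|\sum_sW^0(z_s)\Big|>n\sqrt T\Big]\le2e^{-n/8}.\tag{6}$$

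### 5.2 The forecaster

Let $A_0$ be the forecaster of Fact A.1 for $\{\bar\pi_+,\bar\pi_-\}$. It does not depend on the fields. Put
$$r_{s,v}=\mathbf 1[\hat y_s\in v](\hat y_s-y_s),\qquad B_0=2\gamma n^{3/2}T^{3/4}+2\sqrt{nT}.$$

> **Forecaster $A$.** On features $z_1,z_2,\dots$, follow $A_0$ until the end of the first round $t$ at which all three conditions hold:
>
> (A1) The sequence $z_1,\dots,z_t$ is typical.
>
> (A2) $\sum_{s\le t}W(z_s)\ge n(t-\sqrt T)$.
>
> (A3) For some bucket $v$, $\big|\sum_{s\le t}(\pi_+-\bar\pi_+)(z_s)\,r_{s,v}\big|>B_0$.
>
> Then switch to a fresh copy of the forecaster of Fact A.1 for $\{\pi_+,\pi_-\}$.

*Proof of Theorem 5.1.*

**Step 1: $A$ is calibrated.** Suppose the features are genuine samples. Under the planted law they are typical except with negligible probability, and then $W(x_s)\ge W^0(x_s)+n$. By (6), conditions (A1) and (A2) hold at every round except with negligible probability. By Lemma 5.3 and Markov's inequality, for all but a negligible fraction of fields they hold throughout with probability at least $0.9$. This event does not involve the labels.

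On this event, $A$ switches as soon as (A3) holds. The sums in (A3) are therefore at most $B_0+1$ in absolute value at the switch, or at round $T$ if there is no switch. The same is true for $\pi_--\bar\pi_-=-(\pi_+-\bar\pi_+)$. With probability at least $0.9$, each of the two underlying forecasters adds $O(\sqrt{nT})$. Together with Lemma 5.4, this proves part 1.

**Step 2: Passing (A2) forces small displacements.** Work under the planted law, and run the extractor with $A_0$ in place of $A$. Condition on its coins and on its samples $x_1,\dots,x_N$, which we may assume are typical. All its queries are now fixed. The $g_i$ are independent with laws $\bar\pi(x_i)$, and $R^0_\pm$ are independent of them.

Fix a prefix $z_1,\dots,z_t$ of a query, and suppose it satisfies (A1). Let $x_{i(s)}$ be the sample nearest to $z_s$, and put
$$\delta_s=\min\{1,\ \omega\|z_s-x_{i(s)}\|\}.$$
Every other sample is at distance at least $\sqrt d/2$ from $z_s$. By (5),
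$$\sum_i\rho(z_s-x_i)\le1-\delta_s^2/4+Ne^{-n/8}.$$
Outside the event in (6), condition (A2) thus gives $\frac14\sum_s\delta_s^2\le2\sqrt T+1$. By Cauchy–Schwarz,
$$\sum_s\delta_s^2\le12\sqrt T,\qquad\sum_s\delta_s\le4T^{3/4}.\tag{7}$$

**Step 3: Small displacements cannot produce (A3).** By (7), the indices with $\delta_s=1$ contribute at most $12\sqrt T$ to each sum in (A3). For the remaining indices, the samples $i(s)$ are distinct, because $2/\omega<\sqrt d$.

Take such an index and let $g=g_{i(s)}$. By (5), the planted terms contribute at least $n/2-1$ to $R_g(z_s)-R_{-g}(z_s)$. The fields $R^0_\pm$ contribute an $N(0,2n)$ variable, which is at most $n/5$ in absolute value except with negligible probability. The log odds under $\bar f$ are at most $n/10$ in absolute value. Hence $\pi_g(z_s)\ge1-e^{-n/10}$, and
$$\Big|(\pi_+-\bar\pi_+)(z_s)-\big(\mathbf 1[g_{i(s)}=+]-\bar\pi_+(x_{i(s)})\big)\Big|\le\tfrac\gamma2n^{3/2}\delta_s+e^{-n/10}.$$

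The variables $\mathbf 1[g_{i(s)}=+]-\bar\pi_+(x_{i(s)})$ are independent and centered, and the $r_{s,v}$ are fixed. By Hoeffding's inequality, their weighted sum is at most $\sqrt{nT}$ in absolute value for every $v$, except with negligible probability. Each sum in (A3) is then at most
$$12\sqrt T+\sqrt{nT}+2\gamma n^{3/2}T^{3/4}+1\le B_0$$
in absolute value. Take a union bound over queries and prefixes. Except with negligible probability, no query triggers the switch, so the executions with $A$ and $A_0$ coincide.

**Step 4: The extractor cannot cluster.** Include two fresh test points among the samples, and include the classifier's queries on them in the argument above. Let $E\le1/2$ be the classifier's clustering error. In the real experiment,
$$\mathbb E[\hat g(x)\hat g(x')\,gg']=\mathbb E(1-2E)^2\ge(1-2\,\mathbb EE)^2.$$
In the planted experiment with $A_0$, the labels $g,g'$ are independent given the extractor's view, with laws $\bar\pi(x),\bar\pi(x')$. The same expectation is then at most
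$$\big(\mathbb E_{\bar f}|2\bar\pi_+-1|\big)^2=(1-2\Phi(-\gamma))^2.$$
The two experiments differ negligibly. Taking square roots proves part 2. ∎

## 6 Discussion

The statistical advantage found in [DHZ24] comes from overlapping components, whose individual identities can be expensive to learn. Our results show that it has no computational counterpart on clusterable families: an efficient forecaster at their rates is an efficient clustering algorithm, up to a polynomial reduction. Likewise, a service that offers such a guarantee and accepts arbitrary transcripts cannot keep cluster membership secret.

Three limitations remain. First, Theorem 5.1 concerns black-box extraction, and its components are strongly log-concave but not Gaussian. The threshold for exact Gaussians could be higher. Second, for heavily overlapping mixtures we recover the score but not each posterior. Third, the cancellation in Lemma 3.1 needs continuous features. Flipping a bit with small probability changes a distribution at first order, so discrete populations may behave differently.

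## A Results used from the literature

**Fact A.1** ([HJZ23], as restated in Appendix C of [DHZ24]). Let $\mathcal G$ be a finite set of $[0,1]$-valued functions. There is a forecaster, running in time $\mathrm{poly}(|\mathcal G|,\lambda,T)$, such that on any sequence of examples, with probability $1-\delta$,
$$\max_{h\in\mathcal G,\,v}\Big|\sum_{t\le T}h(x_t)\mathbf 1[\hat y_t\in v](\hat y_t-y_t)\Big|\le C\sqrt{T\log(2|\mathcal G|\lambda/\delta)}.$$

With $\delta/T$ in place of $\delta$, the bound holds for all prefixes at once. To see this, pad each prefix with a dummy point on which every $h$ vanishes, and take a union bound.

**Fact A.2** ([Pis86, Caf00]). The standard Gaussian satisfies $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E\|\nabla u\|$. A density $p$ with $-\nabla^2\log p\succeq aI$, $a>0$, is the image of the standard Gaussian under an $a^{-1/2}$-Lipschitz map. It therefore satisfies the same inequality with constant $\sqrt{\pi/(2a)}$.

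**Fact A.3** (Dudley's bound and the Borell–TIS inequality; see [AT07]). Let $X$ be a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$. Let $\mathcal N(\epsilon)$ be its covering numbers in the $L^2$ metric. With probability at least $1-2e^{-t^2/2}$,
$$\sup|X|\le C\int_0^{2\sigma}\sqrt{\log(2\mathcal N(\epsilon))}\,d\epsilon+t\sigma.$$

## B Proofs for Sections 2–4

**Lemma B.1.** Let $p$ be a positive $C^2$ density with $\|\nabla^2\log p\|\le L$, and let $u\in\mathbb R^d$. Then:

- (i) $\mathbb E_p(u\cdot\nabla\log p)^2\le L\|u\|^2$.
- (ii) $\|p(\cdot+u)-p-u\cdot\nabla p\|_1\le L\|u\|^2$.
- (iii) $H^2\big(p,\ \tfrac12p(\cdot+u)+\tfrac12p(\cdot-u)\big)\le CL^2\|u\|^4$.

*Proof.* Let $X=u\cdot\nabla\log p(x)$ for $x\sim p$, and let $a=L\|u\|^2/2$. Taylor's theorem gives
$$\big|\log(p(x+tu)/p(x))-tX\big|\le at^2.$$
The ratio has mean $1$, so $\mathbb Ee^{tX}\le e^{at^2}$ for all real $t$. Thus $1+t^2\mathbb EX^2/2\le\mathbb E\cosh(tX)\le e^{at^2}$. Letting $t\to0$ gives (i).

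The second directional derivative satisfies $|\partial_u^2p|\le(2a+X^2)p$, which integrates to at most $4a$. The integral form of Taylor's remainder gives (ii).

For (iii), we may assume $0<a\le1$, since $H^2\le2$. The ratio $r$ of the two densities lies between $e^{-a}\cosh X$ and $e^a\cosh X$. Comparing power series,
$$|r-1|\le(e^a-1)+e^a(\cosh X-1)\le Ca\cosh(X/\sqrt a).$$
Finally, $H^2\le\mathbb E(r-1)^2$ and $\mathbb E\cosh^2(X/\sqrt a)\le\mathbb E\cosh(2X/\sqrt a)\le e^4$. ∎

*Proof of Lemma 3.1.* By symmetry, the density of $x+U$ is the average of $\frac12f_g(\cdot+U)+\frac12f_g(\cdot-U)$ over $g$ and $U$. Apply Lemma B.1(iii) and joint convexity. ∎

*Proof of Lemma 4.4.* Let $h=\sum_gc_g\pi_g$. Write
$$\frac{f_g(x+u)}{f_g(x)}=1+X_g+E_g,\qquad X_g=u\cdot\nabla\log f_g(x).$$
Put $X=\sum_g\pi_g(x)|X_g|$ and $E=\sum_g\pi_g(x)|E_g|$. By Lemma B.1, both $\mathbb EX^2$ and $\mathbb EE$ are at most $L\|u\|^2$.

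Let $\delta=h(x+u)-h(x)$. Bayes' rule gives
$$\delta=\sum_g\pi_g(x)(X_g+E_g)\big(c_g-h(x+u)\big),\qquad u\cdot\nabla h(x)=\sum_g\pi_g(x)X_g\big(c_g-h(x)\big).$$
The first identity and $|\delta|\le2$ imply $|\delta|\le2X+2\sqrt E$. Subtracting the identities gives $|\delta-u\cdot\nabla h(x)|\le X|\delta|+2E$. Take expectations and apply Cauchy–Schwarz. ∎

*Proof that $\alpha\le2\kappa\sqrt{d\beta}$.* Let $g^*(x)$ maximize the posterior. Put $s_g=\nabla\log f_g$ and $s=\sum_g\pi_gs_g$. Then $\nabla\pi_g=\pi_g(s_g-s)$, and these gradients sum to zero. Hence
$$\mathbb E\sum_g\|\nabla\pi_g\|\le2\,\mathbb E\sum_{g\ne g^*}\pi_g\|s_g-s\|\le2\sqrt\beta\,\Big(\mathbb E\sum_g\pi_g\|s_g\|^2\Big)^{1/2}\le2\sqrt{\beta Ld},$$
where the last step is Lemma B.1(i). ∎

## C Proofs for Section 5

For $|\varphi|\le1$, let $Z_g(\varphi)=\mathbb E_{x\sim\bar f_g}[\varphi(x)e^{R_g(x)-n/2}]$. Its mean over the field is $\mathbb E_{\bar f_g}\varphi$. Splitting into typical and atypical pairs gives
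$$\operatorname{Var}Z_g(\varphi)\le\mathbb E_{x,x'\sim\bar f_g}\big|e^{n\rho(x-x')}-1\big|\le2ne^{-n/2}+e^{n-\Omega(n^2)}.$$
So, except with negligible probability,
$$|Z_g(\varphi)-\mathbb E_{\bar f_g}\varphi|\le e^{-n/8}.\tag{8}$$

*Proof of Lemma 5.3.* Let $Z=(Z_+(1)+Z_-(1))/2$ and $\Lambda=\exp\sum_i(R_{g_i}(x_i)-n/2)$. Take as reference the law under which the draws come from $\bar f$, independently of the fields. The real law has density $\Lambda/Z^N$. The planted law shifts $G_g$ by $\sqrt n\sum_{i:g_i=g}\Psi(x_i)$, so it has density
$$\Lambda\exp\Big(-n\sum_{i<j:\,g_i=g_j}\rho(x_i-x_j)\Big).$$

Under the real law, (8) gives $Z\ge1-e^{-n/8}$ except with negligible probability. For fixed points and labels, $\mathbb E\,e^{R_g(x)+R_{g'}(x')-n}\le e^n$. Hence the probability that $Z\ge1/2$ and a given pair of draws is atypical is at most $4e^{n-\Omega(n^2)}$.

Outside these events, the ratio of the planted density to the real density is at least $1-Ne^{-n/8}-nN^2e^{-n/2}$. The total variation distance is the expectation of $(1-\text{ratio})_+$ under the real law, so it is negligible. ∎

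*Proof of Lemma 5.4.* The claim about $\mathbb E_{f_g}\phi=Z_g(\phi)/Z_g(1)$ follows from (8).

Under the planted law with $N=1$, the difference $R_g(x)-R_{-g}(x)$ has law $N(n,2n)$. The classifier $\arg\max_gR_g(x)$ therefore errs with probability at most $e^{-n/4}$. By Lemma 5.3, $\mathbb E\beta$ is negligible, and Markov's inequality gives the claim about $\beta$.

Finally, $\nabla^2\log f_g+I=\nabla^2R_g$. Consider the Gaussian process $\partial_u^2R_g(x)$, indexed by unit vectors $u$ and, by periodicity, by $\omega x\in[0,2\pi]^d$. We have $\rho(z)=\mathbb E_be^{i\omega b\cdot z}$ for $b$ uniform in $\{\pm1\}^d$. The process therefore has the same $L^2$ geometry as the functions
$$b\mapsto\sqrt n\,\omega^2(b\cdot u)^2e^{i\omega b\cdot x}.$$
Its variance is at most $\sigma^2=3n\omega^4=3n^{-5}$. These functions are $\sigma\,\mathrm{poly}(d)$-Lipschitz in $(\omega x,u)$, so $\mathcal N(\epsilon\sigma)\le(Cd/\epsilon)^{Cd}$ for $\epsilon\le2$. Apply Fact A.3 with $t=\sqrt d$. Except with probability $2e^{-d/2}$,
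$$\sup_x\|\nabla^2R_g(x)\|\le C\sigma\sqrt{d\log d}\le C\sqrt{\log n/n}.\qquad\blacksquare$$
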